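# Generalization in Multi-Round Federated Learning: Information About the Pooled Data Does Not Add Up Across Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic bounds for federated learning (FL) improve with the number of clients $K$ only if their information terms grow more slowly than $K$. The general estimate of these terms adds the contributions of all clients, which cancels the gain. We show that information about the *unordered* data does not add up in this way, for any number of rounds and any aggregation rule.

At the client level, suppose that each client sends $B$ bits and $q=2^B\le K$. The largest possible information about the set of participants is then $\frac{q-1}{2}\log\frac Kq+O(q)$. At the sample level, allow messages of any length, with conditional mutual information (CMI) $I$ per client. After editing $O(I)$ records per client, the transcript holds only $O(\Lambda(I+\log Kn))$ nats about the pooled data. Here $n$ is the local sample size and $\Lambda$ is a density ratio that equals one for homogeneous clients. Both the number of edits and the term $\Lambda I$ are optimal. The consequences include bounds for non-additive statistics, heavy-tailed losses and non-convex noisy FedAvg with arbitrarily many local steps.

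## 1. Introduction

In federated learning, $K$ clients train a common model by exchanging messages while their data stay local (McMahan et al., 2017). The statistical reason to take part is that $K$ datasets should protect against overfitting better than one. Following Yuan et al. (2022), overfitting is measured at two levels. The *participation gap* concerns new clients, and the *out-of-sample gap* concerns new data from the participating clients.

Wang, Long and Mao (2025) brought the CMI framework of Steinke and Zakynthinou (2020) to this setting. For a model $W$ trained on $n$ records per client, they bound the generalization error by

$$\sqrt{\frac{2I(W;V\mid\widetilde Z,U)}{K}}+\sqrt{\frac{2I(W;U\mid \widetilde Z,V)}{Kn}},\tag{1}$$

where $V$ encodes client participation and $U$ encodes record membership. When stating rates, they treat both numerators as constants. A constraint on each client, however, directly gives only numerators of order $K$, and then (1) does not improve with $K$.

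Known gains in $K$ rely on structure in the algorithm and the loss. Examples are one round of averaging with a Bregman or Lipschitz loss (Barnes et al., 2022; Wang et al., 2025) and averaged support vector machines (Sefidgaran et al., 2022; 2024). Multiple rounds are particularly difficult, since every local model comes to depend on every dataset.

Our starting point is that an empirical risk does not depend on who holds which record. Much of what a protocol reveals concerns this assignment, and so cannot be used to overfit. We determine how much remains. The main contributions are the following.

- We find the largest information that an interactive protocol with $B$ bits per client can hold about the set of participants, including its leading constant (Theorems 3.1 and 3.2). For fixed $B$, both numerators in (1) are $O(\log K)$ after a random relabeling of the clients that leaves the gaps unchanged (Corollary 3.1).
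- For unrestricted messages, we prove a decomposition theorem (Theorem 4.1). A federation memorizes $O(I)$ records per client. About the remaining data it holds as much information as $\Lambda$ clients do, up to an additive logarithmic term. The corresponding statement for centralized algorithms is false.
- We deduce bounds for every symmetric statistic with bounded differences and for both gaps (Corollaries 4.1 and 4.2). The rounds enter only through the CMI.
- Wang et al. ask about unbounded losses and about the effect of aggregation frequency. Corollary 3.2 needs only finite variances, and Corollary 5.1 gives a $1/\sqrt K$ gain for noisy FedAvg at every aggregation frequency.

## 2. Preliminaries

**Notations.** Logarithms are natural. We write $\mathrm{D_{KL}}$, $\chi^2$ and $\mathrm{TV}$ for the usual divergences, and $I_{\chi^2}(X;Y)=\chi^2(P_{X,Y}\|P_XP_Y)$. All implicit constants are absolute.

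**Federated Learning Problem Setup.** Clients $c_1,\dots,c_K$ are drawn independently from a meta-distribution $\mathcal D$. Client $i$ has distribution $\mu_i=\mu_{c_i}$ on $\mathcal Z$ and holds $S_i\sim\mu_i^{\otimes n}$. Let $S$ be the pooled data and $N=Kn$. To avoid singular posteriors, we take $\mathcal Z$ and the client population to be countable. No bound depends on their sizes. Messages, seeds and models may lie in any standard Borel space.

A *protocol* starts from a public seed $\Pi_0$ and independent private seeds, and runs for an arbitrary finite number $T$ of steps. At step $t$, the transcript $\Pi_{t-1}$ determines a speaker $a_t$, or that nobody speaks. The speaker appends a message computed from $\Pi_{t-1}$, its dataset and its private seed. The model $W$ is any function of $\Pi=\Pi_T$.

Server broadcasts are functions of the transcript and are therefore unrestricted. The definition covers adaptive client selection, client-specific queries, stateful clients and repeated use of the data. A protocol is *$B$-bit* if every message is one bit and no client speaks more than $B$ times.

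**Generalization Error.** For a loss $\ell$, let $L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$ and $L_{\mathcal D}(w)=\mathbb E_{c\sim\mathcal D}L_{\mu_c}(w)$. Let $L_S$ be the empirical risk and $\bar\mu=\frac1K\sum_i\mu_i$. Assuming that the expected risks are finite, the two gaps are

$$\mathcal E_{PG}=\mathbb E[L_{\mathcal D}(W)-L_{\bar\mu}(W)],\qquad \mathcal E_{OG}=\mathbb E[L_{\bar\mu}(W)-L_S(W)].$$

**CMI Framework for FL.** We use the construction of Wang et al. Each slot $i$ has two independent candidate clients, and each candidate has an $n\times2$ array of independent records. These arrays form $\widetilde Z$. Fair bits $V$ select one candidate per slot, and fair bits $U$ select one record per row. Define

$$I_C=\tfrac1K I(\Pi;V\mid\widetilde Z,U),\qquad I_S=\tfrac1K I(\Pi;U\mid\widetilde Z,V).$$

When each client sends one local model, $I_S$ is the average CMI of those models. For a $B$-bit protocol, $I_S\le B\log2$.

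## 3. Client-Level Information Bounds

Let $X_i=(c_i,S_i)$, and let $\sigma$ be an independent uniform permutation of $[K]$. The information in the transcript about the unordered collection of participants is

$$J=I\big(\Pi;\,X_{\sigma(1)},\dots,X_{\sigma(K)}\big).$$

### 3.1. A Sharp Bound for Interactive Protocols

**Theorem 3.1.** *For every protocol with $\chi=\frac1K\sum_iI_{\chi^2}(X_i;\Pi)<\infty$,*

$$J\le\min\Big\{\sum_{m=1}^K\log\Big(1+\frac\chi m\Big),\ \ \frac\chi2\log\Big(1+\frac K\chi\Big)+29(1+\chi)\Big\}.$$

The bound involves the *average* leakage of a client. Under a communication constraint it is sharp.

**Theorem 3.2.** *Let $q=2^B$. Every $B$-bit protocol satisfies $\chi\le q-1$ and*

$$J\le\log\binom{K+q-1}{K}.$$

*For $2\le q\le K$, the supremum over $B$-bit protocols and meta-distributions is*

$$\sup J=\frac{q-1}{2}\log\frac Kq+O(q).$$

**Remark 3.1.** The binomial coefficient counts histograms of $K$ items in $q$ cells. If all clients apply one common quantizer, the first bound is the method of types. The theorem says that client-specific, adaptively chosen questions gain nothing to leading order. For instance, one arbitrary yes/no question to each client can produce $K$ bits of entropy, yet it reveals at most $\log(K+1)$ nats about the set of participants.

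### 3.2. Consequences for Two-Level Generalization

**Corollary 3.1.** *Assign the selected clients to the slots of the protocol in a uniformly random order that is not part of the transcript. Both gaps are unchanged, and*

$$\max\big\{I(W;V\mid\widetilde Z,U),\ I(W;U\mid\widetilde Z,V)\big\}\le J.$$

For fixed $B$, this justifies the rates read off from (1) and from the fast-rate bound of Wang et al. (2025, Corollary 4.1), up to a logarithm. For expected gaps, the logarithm and the boundedness assumption can both be removed.

**Corollary 3.2.** *Suppose that $\mathrm{Var}_c\,L_{\mu_c}(w)\le v_1$ and $\mathbb E_c\mathrm{Var}_{Z\sim\mu_c}\ell(w,Z)\le v_2$ for all $w$. Then*

$$|\mathcal E_{PG}|\le\sqrt{\frac{v_1\chi}{K}},\qquad|\mathcal E_{OG}|\le\sqrt{\frac{v_2\chi}{Kn}}.$$

*If $\ell\in[0,1]$, then also $\mathbb EL_{\mathcal D}(W)\le2\,\mathbb EL_S(W)+\chi/K$.*

**Remark 3.2.** For losses in $[0,1]$, a constant gap therefore requires $\log_2K-O(1)$ bits per client. This threshold is exact. With $n=1$ and data uniform on $2K$ points, the clients can send their records, and a loss that vanishes only on those records has gap at least $1/2$. Larger budgets permit memorization, which the next section accounts for.

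## 4. A Sample-Level CMI Decomposition

Fix the participating distributions $\mu_1,\dots,\mu_K$. Let $I$ be the value of $I_S$ conditional on them, so that $\mathbb EI=I_S$. Define

$$\Lambda=\min\{\lambda:\ \mu_i\le\lambda\bar\mu\ \text{ for all }i\}\in[1,K].$$

For example, $\Lambda=5$ if each client draws equally from two of ten globally balanced classes. Let $Y=(Y_1,\dots,Y_N)$ list the pooled records in an independent uniformly random order.

**Theorem 4.1.** *For every protocol there is a random sequence $Y'\in\mathcal Z^N$, jointly distributed with $(\Pi,Y)$, such that*

$$\mathbb E\,\#\{j:Y_j\ne Y'_j\}\le280\,KI$$

*and*

$$I(\Pi;Y')\le\mathbb E\,\mathrm{D_{KL}}\big(P_{Y'|\Pi}\,\|\,\bar\mu^{\otimes N}\big)\le\Lambda\big(80I+36\log(eN)\big).$$

The transcript has total CMI $KI$. Nevertheless, once an $O(I/n)$ fraction of the data is edited, the remaining information depends on $K$ only through $\Lambda$ and a logarithm. Since the theorem describes the whole conditional law of the data, it applies to more than empirical risks.

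**Corollary 4.1.** *Let $F(w,s)$ be symmetric in the $N$ records of $s$ and change by at most $1/N$ when one record changes. Let $\bar F(w)=\mathbb E_{S^\circ\sim\bar\mu^{\otimes N}}F(w,S^\circ)$. Then*

$$\mathbb E\,|F(W,S)-\bar F(W)|=O\Big(\frac In+\sqrt{\frac{\Lambda(I+\log(eN))}{Kn}}\Big).$$

**Remark 4.1.** After rescaling, this covers bounded pairwise losses such as ranking and contrastive losses. It also covers $F(w,s)=\sup_{g\in\mathcal G_w}|L_s(g)-L_{\bar\mu}(g)|$ for bounded losses, where $\mathcal G_w$ is a class of predictors built on a representation $w$. Uniform convergence bounds for a later training stage thus remain valid on the *same* data, up to the displayed error.

**Corollary 4.2.** *For every protocol and every loss in $[0,1]$,*

$$|\mathcal E_{PG}|\le\sqrt{\frac{10I_C}{K}}+140I_C,\qquad|\mathcal E_{OG}|\le\sqrt{\frac{10\,\mathbb E[\Lambda]\,I_S}{Kn}}+\frac{140I_S}{n}.$$

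In terms of the same quantities, (1) gives $\sqrt{2I_C}+\sqrt{2I_S/n}$. Each square root is here replaced by a term that decreases with $K$ and a fast-rate term. The fast-rate terms do not require a small empirical risk.

## 5. Bounds for Model Aggregation in FL

When local training is noisy, no edits are needed.

**Theorem 5.1.** *Suppose that $\chi^2(P_{\Pi|s}\|P_{\Pi|s'})\le\kappa$ whenever $s$ and $s'$ differ in one record of one client. For fixed $\mu_1,\dots,\mu_K$,*

$$I(\Pi;Y)\le\Lambda\kappa n+(\Lambda\kappa+\Lambda-1)\log(eN).$$

*Moreover, $|\mathcal E_{OG}|\le\frac12\sqrt{\mathbb E[\Lambda]\,\kappa/K}$ for every loss in $[0,1]$.*

For homogeneous clients, the additive estimate $\kappa Kn$ becomes $\kappa(n+\log(eN))$.

Now consider $R$ rounds of noisy FedAvg. In each round, a selected client starts from a model supplied by the server and takes $H$ steps

$$w\leftarrow w-\frac\eta n\sum_{z\in S_i}g(w,z)+\mathcal N(0,\beta^2\mathrm{Id}),\qquad\|g(w,z)\|\le G.$$

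Here $g$ may be a clipped gradient of a non-convex surrogate loss. The server may combine the returned models in any way.

**Corollary 5.1.** *Let $\gamma=4RH\eta^2G^2/(n^2\beta^2)$. For every loss in $[0,1]$,*

$$|\mathcal E_{OG}|\le\frac12\sqrt{\frac{\mathbb E[\Lambda]\,(e^\gamma-1)}{K}}.$$

**Remark 5.1.** With $H=1$, full participation and plain averaging, the aggregated noise is Gaussian, and the centralized analysis gives $O(\sqrt{\gamma/K})$. That argument is unavailable after several nonlinear local steps. For $\gamma\le1$ and bounded $\Lambda$, the corollary recovers the same rate for every way of dividing $RH$ steps into rounds.

## 6. Tightness

**Proposition 6.1.** *Let $1\le B\le n$ be an integer. The following hold for suitable distributions and zero-one losses.*

1. *For every divisor $\Lambda$ of $K$, some protocol has density ratio $\Lambda$, CMI $I\le B\log2$, and $\mathcal E_{OG}\ge\frac18\sqrt{\Lambda B/(Kn)}$. For large $n$, any $Y'$ with $O(KB)$ expected edits has divergence $\Omega(\Lambda B)$ in Theorem 4.1.*
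2. *For some protocol with $\Lambda=1$ and $I\le B\log2$, keeping that divergence bounded as $|\mathcal Z|\to\infty$ requires $KB-o(1)$ expected edits.*
3. *Some centralized algorithm on $Kn$ i.i.d. records has CMI at most $KB\log2$ and gap at least $\frac18\sqrt{B/n}$.*

Part 3 shows that Theorem 4.1 depends on each message being computed from a single client's data.

**Remark 6.1.** For one round of averaging with a Bregman loss, Barnes et al. (2022) and Wang et al. (2025, Theorem 5.1) gain a factor $1/K$. For the end-to-end gap, this factor does not survive a second round. Take uniform $Z\in\{\pm1\}$, the loss $(w-z)^2/4$, and odd $K$. Each client first sends the sign of its sample mean, and then returns the sign of the broadcast average. This is the construction in part 1 with $\Lambda=B=1$, so the gap is at least $1/(8\sqrt{Kn})$.

## 7. Other Related Literature

**Generalization Theory in Federated Learning.** Yagli et al. (2020) gave early mutual information bounds. Kavian et al. (2025, Theorem 1) obtain $\sqrt{2I/n}$ for one round, together with lossy refinements. The multi-round bounds of Sefidgaran et al. (2024) and Kavian et al. (2026) combine information terms for individual clients and rounds. Filatrella et al. (2026) refine the superclient bounds using Wasserstein distances. We know of no bound in this literature that gains a power of $K$ for arbitrary interactive protocols and bounded losses.

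**Anonymity and Information Constraints.** The closest phenomenon is privacy amplification by shuffling (Erlingsson et al., 2019; Feldman et al., 2021). Combined with Rogers et al. (2016), it bounds the information in shuffled locally private messages. Theorems 3.2 and 4.1 need no privacy and allow deterministic messages. Blanc (2023) bounds the information in short answers computed from fresh random subsamples, whereas our server can choose and revisit clients. Han and Niles-Weed (2024) compare a fixed permutation mixture with an i.i.d. law. Bounds of order $2^B$ on $\chi^2$-type leakage are familiar from distributed inference (Acharya et al., 2020).

Our proofs use three classical tools: the rectangle property of protocols (see Bar-Yossef et al., 2004), a martingale decomposition in the manner of Gundy (1968), and sequential coupling in the manner of Marton (1986).

## 8. Concluding Remarks

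Information about the unordered data can be far smaller than the sum of the clients' leakages, and interaction does not change this. Three limitations remain. The bounds involve the whole transcript, including messages hidden by secure aggregation, so they do not dominate bounds based on the final model alone. They hold in expectation, and exponential tail versions are open. Finally, the constants in Section 4 are not optimized for numerical use.

## References

- Acharya, Canonne, Tyagi (2020). Inference under information constraints I. *IEEE Trans. Inf. Theory*.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Barnes, Dytso, Poor (2022). Improved information theoretic generalization bounds for distributed and federated learning. arXiv:2202.02423.
- Blanc (2023). Subsampling suffices for adaptive data analysis. *STOC*.
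- Erlingsson, Feldman, Mironov, Raghunathan, Talwar, Thakurta (2019). Amplification by shuffling. *SODA*.
- Feldman, McMillan, Talwar (2021). Hiding among the clones. *FOCS*.
- Filatrella, Thobaben, Skoglund (2026). A hierarchical sampling framework for bounding the generalization error of federated learning. arXiv:2605.03499.
- Gundy (1968). A decomposition for $L^1$-bounded martingales. *Ann. Math. Statist.*
- Han, Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Kavian, Chor, Sefidgaran, Zaidi (2025). Heterogeneity matters even more in distributed learning. arXiv:2503.01598.
- Kavian, Sefidgaran, Attia El Hili, Tiomoko, Zaidi (2026). On the generalization gap of streaming federated learning with Markovian data. arXiv:2610.38686.
- Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
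- McMahan, Moore, Ramage, Hampson, Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Mironov (2017). Rényi differential privacy. *CSF*.
- Rogers, Roth, Smith, Thakkar (2016). Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*.
- Sefidgaran, Chor, Zaidi (2022). Rate-distortion theoretic bounds on generalization error for distributed learning. arXiv:2206.02604.
- Sefidgaran, Chor, Zaidi, Wan (2024). Lessons from generalization error analysis of federated learning. *ICML*.
- Steinke, Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Wang, Long, Mao (2025). Generalization in federated learning: A conditional mutual information framework. *ICML*; arXiv:2503.04091.
- Yagli, Dytso, Poor (2020). Information-theoretic bounds on the generalization error and privacy leakage in federated learning. arXiv:2005.02503.
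- Yuan, Morningstar, Ning, Singhal (2022). What do we mean by generalization in federated learning? *ICLR*.

## Appendix A. Technical Lemmas

**Lemma A.1 (Rectangle property).** *Suppose that the clients' inputs, including their private seeds, are independent. Then they are conditionally independent given $\Pi_t$. The conditional law of input $i$ changes at step $t$ only if $a_t=i$. For $i\ne k$ and bounded functions $f_i,f_k$ of the respective inputs, $\mathbb E[f_i|\Pi]$ and $\mathbb E[f_k|\Pi]$ are uncorrelated.*

*Proof.* Given $\Pi_{t-1}$, the speaker is fixed and the message is a function of its input. Conditioning on the message therefore changes one factor of a product law. Induction proves the first two claims. For the third,

$$\mathbb E\big[\mathbb E[f_i|\Pi]\,\mathbb E[f_k|\Pi]\big]=\mathbb E[f_if_k]=\mathbb Ef_i\,\mathbb Ef_k.\qquad\square$$

Let $\psi(x)=x^2$ for $|x|\le3$ and $\psi(x)=6|x|-9$ otherwise. This function is convex and differentiable, and $\psi(x)\ge|x|$ for $|x|\ge1$.

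**Lemma A.2.** *Let $M^1,\dots,M^K$ be martingales for a filtration $(\mathcal F_t)_{t\le T}$, starting at zero. Suppose that $M^i$ changes at step $t$ only if $a_t=i$, where $a_t$ is $\mathcal F_{t-1}$-measurable. Put $e_i=\mathbb E\psi(M^i_T)$. Then $M^i_T=G_i+L_i$, where the $G_i$ are centered and pairwise orthogonal, $\mathbb EG_i^2\le e_i$, and $\mathbb E|L_i|\le7e_i$.*

*Proof.* Drop the index $i$. Let $d_t=M_t-M_{t-1}$, and let $\tau$ be the first time that $|M_t|>1$, or $\infty$ if there is none. Define

$$s_t=d_t\mathbf 1\{t\le\tau,\ |d_t|\le2\},\qquad b_t=d_t\mathbf 1\{t\le\tau,\ |d_t|>2\},$$

and $G=\sum_t(s_t-\mathbb E[s_t|\mathcal F_{t-1}])$. The increments of $G_i$ vanish unless $a_t=i$, which gives orthogonality.

If $s_t\ne0$, then both $M_{t-1}$ and $M_t$ lie in $[-3,3]$. Together with convexity, this gives

$$s_t^2\le\psi(M_t)-\psi(M_{t-1})-\psi'(M_{t-1})d_t.$$

Summing expectations yields $\mathbb EG^2\le e$.

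Since $\mathbb E[s_t+b_t|\mathcal F_{t-1}]=0$, the remainder is

$$L=\sum_t\big(b_t-\mathbb E[b_t|\mathcal F_{t-1}]\big)+(M_T-M_{\tau\wedge T}).$$

Optional stopping gives

$$\Pr(\tau\le T)\le\mathbb E[|M_\tau|;\tau\le T]\le\mathbb E\psi(M_{\tau\wedge T})\le e.$$

A nonzero $b_t$ forces $t=\tau$ and $|b_t|\le2|M_\tau|$. The sum in $L$ therefore has $L^1$ norm at most $4e$. Using $|M_T|\le1+\psi(M_T)$, the last term has $L^1$ norm at most $3e$. $\square$

**Lemma A.3.** *Let $\widetilde Z=(Z_0,Z_1)\sim\mu^{\otimes2}$, let $U$ be a fair bit, and let $\Pi$ be the output of a channel with input $Z=Z_U$. With $p(z)=\Pr(Z=z|\Pi)/\mu(z)$,*

$$\sum_z\mu(z)\,\mathbb E\psi(p(z)-1)\le40\,I(\Pi;U\mid\widetilde Z).$$

*Proof.* We have $\psi(x-1)\le10(\sqrt x-1)^2$ for $x\ge0$. For $x\le4$ this follows from $(\sqrt x+1)^2\le9$. For $x>4$ the difference of the two sides is $(2\sqrt x-5)^2$.

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{D_{KL}}(P\|Q)$. Since $p(z)=dP_{\Pi|z}/dP_\Pi$, the left side of the lemma is at most $10\,\mathbb Eh^2(P_{\Pi|Z},P_\Pi)$. By convexity, this is at most $10\,\mathbb Eh^2(P_0,P_1)$, where $P_b$ is the output law on input $Z_b$. With $Q=(P_0+P_1)/2$, the triangle inequality gives

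$$h^2(P_0,P_1)\le2\mathrm{D_{KL}}(P_0\|Q)+2\mathrm{D_{KL}}(P_1\|Q).$$

The right side has expectation $4I(\Pi;U|\widetilde Z)$. $\square$

**Lemma A.4.** *Let $\nu\ll\mu$ be distributions with $\nu-\mu=u+v$, and write $\|u\|_\mu^2=\sum_zu(z)^2/\mu(z)$. Some distribution $r$ satisfies $\chi^2(r\|\mu)\le\|u\|_\mu^2$ and $\mathrm{TV}(r,\nu)\le\|v\|_1$.*

*Proof.* Move each $u(z)$ to the nearest point of the segment between $0$ and $\nu(z)-\mu(z)$, and adjust $v(z)$ accordingly. Neither absolute value increases. Let $a_+$ and $a_-$ be the masses of the positive and negative parts of $u$. Scale both parts to mass $\min(a_+,a_-)$ and add the result to $\mu$.

This gives a distribution $r$ lying pointwise between $\mu$ and $\nu$, with the required $\chi^2$ bound. Finally, $\mathrm{TV}(r,\nu)=\mathrm{TV}(\mu,\nu)-\min(a_+,a_-)\le\|v\|_1$. $\square$

## Appendix B. Omitted Proofs in Section 3

### B.1. Proof of Theorem 3.1

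Let $P$ be the common law of the $X_i$. Put $p_i(x)=\Pr(X_i=x|\Pi)/P(x)$ and $p_A=|A|^{-1}\sum_{i\in A}p_i$. By Lemma A.1, for every fixed nonempty $A\subseteq[K]$,

$$\mathbb E\sum_xP(x)(p_A(x)-1)^2=\frac1{|A|^2}\sum_{i\in A}I_{\chi^2}(X_i;\Pi).\tag{2}$$

Condition on $\Pi$, on $\sigma(1),\dots,\sigma(j-1)$, and on $X_{\sigma(1)},\dots,X_{\sigma(j-1)}$. By conditional independence, $X_{\sigma(j)}$ has law $p_AP$, where $A$ consists of the remaining $K-j+1$ indices. The chain rule and convexity give

$$J\le\sum_{m=1}^K\mathbb E\,\mathrm{D_{KL}}(p_{A_m}P\|P),\tag{3}$$

where $A_m$ is a uniform $m$-subset independent of $\Pi$. By (2), the corresponding expected $\chi^2$ divergence is $\chi/m$. The first bound follows from $\mathrm{D_{KL}}\le\log(1+\chi^2)$ and Jensen's inequality.

For the second bound, put $\phi(y)=y\log y-y+1$, so that $\mathrm{D_{KL}}(pP\|P)=\sum_xP(x)\phi(p(x))$. Fix $\Pi$ and $x$, and set

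$$a=\tfrac1K\sum_ip_i(x),\qquad b=\tfrac1K\sum_ip_i(x)^2,\qquad s=\tfrac1K\sum_i(p_i(x)-1)^2.$$

The variance $v=b-a^2$ is at most $\min(b,s)$. Let $y_m$ be the mean of $m$ draws with replacement from the numbers $p_i(x)$. A convex function of a sample mean has no larger expectation without replacement than with it (Hoeffding, 1963, Theorem 4). We may thus bound (3) using $y_m$. We claim that

$$\sum_{m=1}^K\mathbb E\phi(y_m)\le\frac s2\log\Big(1+\frac Ks\Big)+\frac{53}2b+\frac52K(a-1)^2.\tag{4}$$

This is immediate if $a=0$, so suppose $a>0$.

*Case $m\le b$.* Jensen's inequality under the size-biased law gives $\mathbb E[y_m\log y_m]\le a\log(\mathbb Ey_m^2/a)$. Since $\phi(a)\le(a-1)^2$ and $\log(1+t^2)\le t$,

$$\mathbb E\phi(y_m)\le\phi(a)+a\log\Big(1+\frac{v}{ma^2}\Big)\le(a-1)^2+\sqrt{b/m}.$$

*Case $m>b$.* We have $\phi(y)\le\frac12(y-1)^2+\frac12(1-y)_+^3$. For $y\ge1$ this follows from $\phi''\le1$. For $y\le1$ it follows from $\phi(1-t)=\sum_{k\ge2}t^k/(k(k-1))$.

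The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and the Chernoff method give $\Pr(a-y_m\ge t)\le e^{-mt^2/(2b)}$. Integrating, $\mathbb E(a-y_m)_+^3\le4(b/m)^{3/2}$. Also, $(1-y)_+^3\le4(a-1)^2+4(a-y)_+^3$. Hence

$$\mathbb E\phi(y_m)\le\tfrac52(a-1)^2+\frac v{2m}+8(b/m)^{3/2}.$$

Now use $\sum_{m\le b}\sqrt{b/m}\le2b$, $\ \sum_{m>b}(b/m)^{3/2}\le3b$, and

$$\sum_{b<m\le K}\frac vm\le v+v\log\Big(1+\frac Kb\Big)\le b+s\log\Big(1+\frac Ks\Big).$$

The last step uses $v\le\min(b,s)$ and the monotonicity of $t\mapsto t\log(1+K/t)$. This proves (4).

Average (4) over $\Pi$ and an independent $x\sim P$. The means of $s$, $b$ and $K(a-1)^2$ are $\chi$, $1+\chi$ and $\chi$, the last by (2). Concavity of $t\log(1+K/t)$ completes the proof. $\square$

### B.2. Proof of Theorem 3.2

Let $E$ contain the public seed and the inputs of all clients other than $i$. Given $E$, the transcript is a leaf of a binary tree of depth at most $B$, so it takes at most $q$ values. The variable $E$ is independent of $X_i$, and Lemma A.1 gives $P_{X_i|\Pi,E}=P_{X_i|\Pi}$. Therefore

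$$1+I_{\chi^2}(X_i;\Pi)=\mathbb E\,p_i(X_i)=\mathbb E\sum_\pi\sum_x\Pr(\pi|x,E)\Pr(x|\pi,E)\le q.$$

Both upper bounds now follow from Theorem 3.1.

For the lower bound, let the records be uniform on $[q]$ and let each client send its first record. The histogram of the messages is a function of $\Pi$ and also of the unordered inputs. Thus $J$ is at least its entropy.

The histogram has the law of $q$ independent $\mathrm{Poisson}(K/q)$ variables conditioned on summing to $K$. Every point mass of $\mathrm{Poisson}(\lambda)$ is at most $\lambda^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt K)$. Every histogram therefore has probability at most $e\sqrt K(q/K)^{q/2}$. It follows that

$$J\ge\frac{q-1}2\log\frac Kq-\frac12\log q-1.\qquad\square$$

### B.3. Proofs of Corollaries 3.1 and 3.2

Relabeling preserves the gaps because the clients are i.i.d. and the gaps are symmetric in them. Both CMI terms are at most $I(W;\widetilde Z,U,V)=I(W;S_1,\dots,S_K)$. After relabeling, this is at most $J$ by data processing. This proves Corollary 3.1.

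For Corollary 3.2, let $\bar f(w)=\mathbb E_{X\sim P}f(w,X)$. Cauchy–Schwarz and (2) give

$$\Big|\frac1K\sum_i\mathbb E[f(W,X_i)-\bar f(W)]\Big|=\Big|\mathbb E\sum_xP(x)\big(p_{[K]}(x)-1\big)\big(f(W,x)-\bar f(W)\big)\Big|\le\sqrt{\frac\chi K\,\mathbb E\,\mathrm{Var}_Pf(W,\cdot)}.$$

For the participation gap, take $f(w,(c,s))=L_{\mu_c}(w)$. For the out-of-sample gap, take $f=L_{\mu_c}(w)-L_s(w)$, which is centered with variance at most $v_2/n$.

For the last claim, take $f=L_s(w)\in[0,1]$, whose variance is at most $L_{\mathcal D}(w)$. The right side is then at most $\frac12\mathbb EL_{\mathcal D}(W)+\chi/(2K)$. Rearranging finishes the proof. $\square$

## Appendix C. Omitted Proofs in Section 4

### C.1. Proof of Theorem 4.1

Index the training records by $k\in[N]$. Record $Z_k$ is selected from the pair $\widetilde Z_k$ by the bit $U_k$, and $I(\Pi;U|\widetilde Z)=KI$. Let $\sigma$ now be a uniform permutation of $[N]$, with $Y_j=Z_{\sigma(j)}$.

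**Step 1: the law of the next record.** Fix $j$ and condition on the history

$$\Theta_j=\big(\sigma(1),\dots,\sigma(j-1),\,Y_1,\dots,Y_{j-1}\big).$$

The clients' inputs remain independent, and the unrevealed records keep their prior laws. Let $A_i$ be the set of unrevealed indices of client $i$. Put $m_i=|A_i|$ and $m=\sum_im_i=N-j+1$. For $m_i>0$ and $\mu_i(z)>0$, define

$$M^i_t(z)=\frac1{m_i}\sum_{k\in A_i}\Big(\frac{\Pr(Z_k=z\mid\Pi_t,\Theta_j)}{\mu_i(z)}-1\Big),$$

and set $M^i_t(z)=0$ otherwise. The law $\nu_j$ of $Y_j$ given $(\Pi,\Theta_j)$ is

$$\nu_j=\rho_j+\sum_i\frac{m_i}m\mu_iM^i_T,\qquad\text{where }\ \rho_j=\sum_i\frac{m_i}m\mu_i.$$

By Lemma A.1, the martingales $M^i(z)$ satisfy the hypotheses of Lemma A.2 for each $z$. Write $M^i_T(z)=G_i(z)+L_i(z)$ and $e_i(z)=\mathbb E[\psi(M^i_T(z))|\Theta_j]$.

Let $\alpha_k\le\log2$ be the value of $I(\Pi;U_k|\widetilde Z_k)$ under the conditioning on $\Theta_j$. Convexity of $\psi$ and Lemma A.3 give

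$$\sum_z\mu_i(z)e_i(z)\le\frac{40}{m_i}\sum_{k\in A_i}\alpha_k.\tag{5}$$

Decompose $\nu_j-\bar\mu=u_j+v_j$, where

$$u_j=\rho_j-\bar\mu+\sum_i\frac{m_i}m\mu_iG_i,\qquad v_j=\sum_i\frac{m_i}m\mu_iL_i.$$

Put $\iota_j=\alpha_{\sigma(j)}$, and let $w_j=m_i/m$ for the client $i$ that owns $\sigma(j)$. Since $\sigma(j)$ is uniform among the unrevealed indices, (5) yields

$$\mathbb E\|v_j\|_1\le280\,\mathbb E\iota_j.\tag{6}$$

Given $\Theta_j$, the $G_i(z)$ are centered and orthogonal, while $\rho_j$ is fixed. Using $\mu_i^2/\bar\mu\le\Lambda\mu_i$ and (5), we get

$$\mathbb E\|u_j\|_{\bar\mu}^2\le\mathbb E\chi^2(\rho_j\|\bar\mu)+\Lambda\,\mathbb E\sum_i\frac{m_i^2}{m^2}\sum_z\mu_i(z)e_i(z)\le\mathbb E\chi^2(\rho_j\|\bar\mu)+40\Lambda\,\mathbb E[w_j\iota_j].\tag{7}$$

**Step 2: summing over the records.** Fix $\sigma$. The bit $U_{\sigma(j)}$ is independent of $(\widetilde Z,U_{\sigma(1)},\dots,U_{\sigma(j-1)})$, and this tuple determines $(\widetilde Z_{\sigma(j)},Y_1,\dots,Y_{j-1})$. Hence

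$$\mathbb E[\iota_j\mid\sigma]\le I\big(\Pi;U_{\sigma(j)}\mid\widetilde Z,U_{\sigma(1)},\dots,U_{\sigma(j-1)}\big).$$

The chain rule gives

$$\sum_j\mathbb E\iota_j\le KI.\tag{8}$$

The distribution $\rho_j$ averages the laws of $m$ records sampled without replacement. Therefore

$$\mathbb E\chi^2(\rho_j\|\bar\mu)\le\frac1{mK}\sum_i\chi^2(\mu_i\|\bar\mu)\le\frac{\Lambda-1}m.\tag{9}$$

Next, $w_j=(1+\xi)/m$, where $\xi$ counts the other unrevealed records with the same owner as $\sigma(j)$. This count is hypergeometric, with mean and variance at most $m/K$. Applying $(y-t)_+\le y^2/(4t)$ with $y=\xi-\mathbb E\xi$ and $t=m/K$ gives $\mathbb E(\xi-2m/K)_+\le1/4$. Since $\iota_j\le\log2$,

$$\mathbb E[w_j\iota_j]\le\frac2K\mathbb E\iota_j+\frac{5\log2}{4m}.\tag{10}$$

Combining (6)–(10) with $\sum_{m\le N}1/m\le\log(eN)$, we obtain

$$\sum_j\mathbb E\|v_j\|_1\le280KI,\qquad\sum_j\mathbb E\|u_j\|_{\bar\mu}^2\le\Lambda\big(80I+36\log(eN)\big).\tag{11}$$

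**Step 3: constructing $Y'$.** Apply Lemma A.4 to $\nu_j-\bar\mu=u_j+v_j$. The resulting distribution $r_j$ is a function of $(\Pi,\Theta_j)$. Using fresh randomness, draw $Y'_j$ given $(\Pi,\Theta_j,Y_j)$ according to a maximal coupling of $\nu_j$ and $r_j$. Then $\Pr(Y_j\ne Y'_j)\le\mathbb E\|v_j\|_1$, and (11) gives the bound on edits.

The earlier variables $Y'_1,\dots,Y'_{j-1}$ are generated from $(\Pi,\Theta_j)$ and independent randomness. Given them and $(\Pi,\Theta_j)$, the law of $Y'_j$ is therefore still $r_j$. The chain rule, convexity and $\mathrm{D_{KL}}\le\chi^2$ give

$$\mathbb E\,\mathrm{D_{KL}}\big(P_{Y'|\Pi}\|\bar\mu^{\otimes N}\big)\le\sum_j\mathbb E\,\mathrm{D_{KL}}(r_j\|\bar\mu)\le\sum_j\mathbb E\|u_j\|_{\bar\mu}^2.$$

The left side equals $I(\Pi;Y')+\mathrm{D_{KL}}(P_{Y'}\|\bar\mu^{\otimes N})$, so (11) completes the proof. $\square$

### C.2. Proof of Corollary 4.1

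By symmetry, $F(W,S)=F(W,Y)$. Replacing $Y$ by $Y'$ changes this value by at most $280I/n$ in expectation. For fixed $w$, the bounded differences inequality gives

$$\mathbb E\exp\big(\lambda|F(w,S^\circ)-\bar F(w)|\big)\le2e^{\lambda^2/(8N)}.$$

Let $\Delta$ be the expected divergence in Theorem 4.1. Apply the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{D_{KL}}(Q\|P)+\log\mathbb E_Pe^f$ conditionally on $\Pi$, and optimize $\lambda$. This gives

$$\mathbb E|F(W,Y')-\bar F(W)|\le\sqrt{\frac{\Delta+\log2}{2N}}.\qquad\square$$

### C.3. Proof of Corollary 4.2

Use Step 1 with $j=1$, where $\rho_1=\bar\mu$ and $w_1=1/K$. Independence of the membership bits gives

$$\mathbb E\iota_1=\frac1N\sum_kI(\Pi;U_k|\widetilde Z_k)\le\frac1N\sum_kI(\Pi;U_k|\widetilde Z,U_1,\dots,U_{k-1})=\frac In.$$

Since $\mathbb E[L_S(W)|\Pi]=L_{\nu_1}(W)$, inequalities (6) and (7) bound the absolute gap by

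$$\mathbb E\,\mathrm{TV}(\nu_1,\bar\mu)\le\tfrac12\sqrt{\mathbb E\|u_1\|_{\bar\mu}^2}+\tfrac12\mathbb E\|v_1\|_1\le\sqrt{\frac{10\Lambda I}{Kn}}+\frac{140I}n.$$

Average over the participating clients and use Cauchy–Schwarz.

For the participation gap, regard $c_i$ as the single record of client $i$, with $S_i$ generated from $c_i$ and a private seed. Use the loss $L_{\mu_c}(w)$. This is a protocol with $n=\Lambda=1$ whose out-of-sample gap is $\mathcal E_{PG}$. If $\tilde c$ denotes the candidate clients, its total CMI is

$$I(\Pi;V|\tilde c)\le I(\Pi;V|\tilde c,\widetilde Z,U)=KI_C.$$

The bound just proved applies. $\square$

## Appendix D. Omitted Proofs in Sections 5 and 6

### D.1. Proofs of Theorem 5.1 and Corollary 5.1

Use the notation of Appendix C.1. By joint convexity of $\chi^2$, each unrevealed record has $I_{\chi^2}(Z_k;\Pi)\le\kappa$ conditionally on $\Theta_j$. Jensen's inequality then gives $\sum_z\mu_i(z)\mathbb E[M^i_T(z)^2|\Theta_j]\le\kappa$. The $M^i_T(z)$ are themselves orthogonal by Lemma A.1, so

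$$\mathbb E\chi^2(\nu_j\|\bar\mu)\le\mathbb E\chi^2(\rho_j\|\bar\mu)+\Lambda\kappa\,\mathbb Ew_j\le\frac{\Lambda-1}m+\Lambda\kappa\Big(\frac1m+\frac1K\Big).$$

Sum over $j$ and apply the chain rule as in Step 3, with $Y'=Y$. This proves the information bound. For $j=1$, the middle expression equals $\Lambda\kappa/K$. The gap bound follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

For the corollary, changing one record moves the mean of one of its owner's steps by at most $2\eta G/n$, given all previous iterates. The conditional laws of the other clients' steps do not change. The order-two Rényi divergence between $\mathcal N(a,\beta^2\mathrm{Id})$ and $\mathcal N(a',\beta^2\mathrm{Id})$ is $\|a-a'\|^2/\beta^2$. Uniform bounds on this divergence add under adaptive composition and survive post-processing (Mironov, 2017). Thus the divergence between the transcript laws is at most $\gamma$, and we may take $\kappa=e^\gamma-1$. $\square$

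### D.2. Proof of Proposition 6.1

*Part 1.* Divide the clients into $\Lambda$ groups of size $k=K/\Lambda$. Group $a$ has the uniform distribution on $\{a\}\times[B]\times\{\pm1\}$, with the last coordinate as the label. The density ratio is $\Lambda$.

Let $D_{ib}$ be the sum of client $i$'s labels in cell $b$. The client sends the $B$ signs $s_{ib}=\mathrm{sign}\,D_{ib}$. In cell $(a,b)$, the server predicts the majority of the signs from group $a$. All ties are broken by fair coins.

The true risk is $1/2$. For fixed $b$, the signs are independent and uniform, and they are independent of the magnitudes $|D_{ib}|$. Hence

$$\mathcal E_{OG}=\frac{\Lambda B}{2N}\,\mathbb E|D_{11}|\ \mathbb E\Big|\sum_{i=1}^ks_{i1}\Big|.$$

The two variables inside absolute values have second moments $n/B\ge1$ and $k$. Each has fourth moment at most four times its squared second moment. Hölder's inequality bounds their absolute means below by $\frac12\sqrt{n/B}$ and $\frac12\sqrt k$. This gives the stated gap.

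Suppose that $Y'$ has $d$ expected edits and divergence $\Delta$. The argument of Appendix C.2, without absolute values, gives $\mathcal E_{OG}\le d/N+\sqrt{\Delta/(2N)}$. If $d=O(KB)$ and $n$ is large, this forces $\Delta=\Omega(\Lambda B)$.

*Part 2.* Let the data be uniform on a finite set $\mathcal Z$, and let each client send its first $B$ records. Then $I\le B\log2$. Let $A$ be the set of records sent. At least $KB$ entries of $Y$ lie in $A$.

Let $Q$ count the entries of a sequence that lie in $A$, and put $\lambda=\log(|\mathcal Z|/(NKB))$. For a fresh sample,

$$\mathbb Ee^{\lambda Q}\le\exp\big(Ne^\lambda|A|/|\mathcal Z|\big)\le e.$$

Donsker–Varadhan gives $\mathbb EQ(Y')\le(\Delta+1)/\lambda$, which tends to zero if $\Delta$ stays bounded. Thus $KB-o(1)$ expected edits are necessary.

*Part 3.* Apply part 1 to a single client with $Kn$ records and $KB$ bits. $\square$
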